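# Distribution Shift Reveals Unknown Label Noise in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction can cover clean labels using noisy feedback, provided that the noise is uniform and its rate is known (Xi et al., 2025). We remove both requirements without clean labels, repeated annotations or anchor points. The missing information comes from changes in the class frequencies. When the class-conditional distributions are locally stable, the right correction of the pinball loss can be recognized because it makes the gradients unpredictable. An algorithm built on this principle controls the coverage of each class in each round under an unknown, diagonally dominant noise matrix. Its error is an explicit functional of the class priors. Under label shift, and given accurate forecasts of the noisy labels, this functional is the optimal error for *every* sequence of priors, up to constants and a square-root logarithm. For an unknown uniform rate, the cumulative drift of the priors takes the place of the horizon $T$ in the rate $T^{-1/2}$. In particular, with stationary ergodic labels and an informative classifier, precise coverage with small sets is possible exactly when the labels are not i.i.d.

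## 1 Introduction

Conformal prediction turns the scores of a classifier into sets that contain the label with probability $1-\alpha$ (Vovk et al., 2005). Its online versions adjust a threshold as labels arrive, which lets them follow a changing distribution (Gibbs and Candès, 2021).

The labels that arrive are often wrong. Xi et al. (2025) showed that uniform label noise creates a lasting coverage gap. They closed it with an unbiased correction of the pinball loss and obtained error $O(T^{-1/2})$. The correction needs the noise rate, and they left unknown and non-uniform noise open. The obstacle is that an i.i.d. stream with noisy labels looks exactly like a harder stream with clean labels.

In this work, we show that distribution shift can remove this obstacle, and we determine how much shift is needed. Suppose that class frequencies change while each class keeps its feature distribution. A wrong correction leaves a residue of the other classes in the gradient. The residue moves with the class frequencies, so it can be predicted. We therefore keep only the corrections and thresholds whose gradients cannot be predicted.

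That varying prevalence can identify error rates is classical (Hui and Walter, 1980; Hu, 2008). Our results give the optimal finite-sample coverage error, class by class, including cases in which the noise matrix itself is not identifiable. The contributions are as follows.

- We give an algorithm for an unknown noise matrix and adversarial labels (Theorem 4.2). Its basic bound needs no separation between the feature distributions of the classes. It also adapts to drift in the features and in the noise.
- We prove a matching lower bound for every sequence of priors (Theorem 4.4). The bounds describe a trade-off: if the classifier loses $d$ dimensions of class information, the frequency of a class must be linearly independent of the frequencies of any $d+1$ others.
- For an unknown uniform rate, we show that the error is governed by $D_T^{-1/2}$, where $D_T$ is the cumulative variance of the priors (Proposition 3.1 and Corollary 4.6). Any stationary ergodic dependence between labels restores the known-noise rate up to a logarithm (Corollary 5.2).

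## 2 Preliminary

**Data stream.** There are $K\ge2$ classes and $T\ge2$ rounds. The filtration $(\mathcal F_t)$ contains the features, clean labels and noisy labels up to round $t$. In round $t$, nature chooses an $\mathcal F_{t-1}$-measurable prior $\pi_t$ and draws $Y_t\sim\pi_t$. Point masses are allowed, so the labels may be adversarial. Given $\mathcal F_{t-1}$ and $Y_t=k$, the features $X_t\sim P_{t,k}$ and the noisy label $\tilde Y_t\sim M_t(k,\cdot)$ are independent.

The laws $P_{t,k}$ and the matrices $M_t$ are deterministic and unknown. We speak of *label shift* when they do not depend on $t$. The learner sees $X_t$, outputs a set $\mathcal C_t$, and then sees $\tilde Y_t$.

**Online conformal prediction.** Fix a score $\mathcal S$ and write $S_{t,y}=\mathcal S(X_t,y)$. We use one threshold per class, computed from past observations:
$$\mathcal C_t=\{y:S_{t,y}\le\hat\tau_{t,y}\}.$$

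**Assumption 2.1.** Scores lie in $[0,1]$, and each function $F^y_{t,k}(\tau)=P_{t,k}\{\mathcal S(X,y)\le\tau\}$ is continuous on $\mathbb R$.

Continuity can be arranged by jittering the scores. The clean coverage of class $y$ given the past, and its error, are
$$\mathrm{Cov}_{t,y}=F^y_{t,y}(\hat\tau_{t,y}),\qquad \mathrm{Err}_{t,y}=|\mathrm{Cov}_{t,y}-(1-\alpha)|.$$
A small error means that the threshold is a clean quantile at nearly the right level. It also controls the criterion of Xi et al. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\mathrm{EmErr}(T):=\Big|\frac1T\sum_{t=1}^T\mathbb 1\{Y_t\notin\mathcal C_t\}-\alpha\Big|\le\frac1T\sum_{t=1}^T\max_y\mathrm{Err}_{t,y}+\sqrt{\frac{\log(2/\delta)}{2T}}.\tag{1}$$

**Unknown label noise.** Some condition must prevent a permutation of the class names.

**Assumption 2.2.** One of the following holds. The learner knows which, but does not know $\gamma$ or $\epsilon_t$.

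- **(G)** General noise: $M_t(k,k)\ge(1+\gamma)/2$ for all $t,k$ and some $\gamma>0$.
- **(U)** Uniform noise: $M_t=(1-\epsilon_t)\mathrm{Id}+(\epsilon_t/K)\mathbf 1\mathbf 1^\top$ with $\epsilon_t\in[0,1)$.

**Stable windows.** Let $\Delta_{i,t}$ be the largest, over $k$, total variation distance between $P_{i,k}\otimes M_i(k,\cdot)$ and $P_{t,k}\otimes M_t(k,\cdot)$. A window $I=\{t-n,\dots,t-1\}$ is *stable for round $t$* if $\sum_{i\in I}\Delta_{i,t}^2\le1$. Stability does not restrict the priors, and under label shift every window is stable.

We write $\|\cdot\|$ for the Euclidean and operator norms. The $j$-th largest singular value is $s_j$, taken to be zero when $j$ exceeds a dimension of the matrix.

## 3 The impact of an unknown noise rate on online conformal prediction

Define the cumulative drift of the priors by
$$D_t=\sum_{i=1}^t\|\pi_i-\bar\pi_t\|^2,\qquad\bar\pi_t=\frac1t\sum_{i=1}^t\pi_i.$$

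**Proposition 3.1.** Take any label-shift stream with uniform noise of rate $\epsilon\in(0,1)$ and deterministic priors satisfying $\pi_t(k)\ge\pi_{\min}>0$. There is a second such stream, with a different noise rate and priors $(1-h)\pi_t+(h/K)\mathbf 1$ for some $h\le1/5$, with the following property. For every algorithm, on one of the two streams and with probability at least $1/3$, either the average set size exceeds $(1-\alpha)K/2$, or
$$\mathrm{EmErr}(T)\ge\frac{\epsilon(1-\epsilon)(1-\alpha)\pi_{\min}^{3/2}}{20\sqrt{1+D_T}}-\frac2{\sqrt T}.$$

**Interpretation.** The proof is in Appendix B.1. The algorithm may be randomized and may output arbitrary sets. The size condition excludes useless rules, such as including each label with probability $1-\alpha$. For i.i.d. labels $D_T=0$, so the error does not vanish.

Covariate shift does not help. If the law of $Y$ given $X$ is fixed, declaring $\tilde Y_t$ to be the clean label gives a noiseless covariate-shift stream with the same observations. Step 3 of the proof then gives the lower bound $\epsilon(1-\alpha)/4-2/\sqrt T$. A restriction on the kind of shift is therefore unavoidable.

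## 4 Method

### 4.1 Blind pinball loss

Let $l_{1-\alpha}$ be the pinball loss. For a class $y$ and a vector $v\in[-1,1]^K$, we call $v(\tilde Y_t)\,l_{1-\alpha}(\tau,S_{t,y})$ the *blind pinball loss*, because $v$ must be found without knowing the noise. Its gradient in $\tau$ is
$$g_t(\tau,v)=v(\tilde Y_t)\big(\mathbb 1\{S_{t,y}\le\tau\}-(1-\alpha)\big).$$
Taking $v=e_y-(\epsilon/K)\mathbf 1$, summing over $y$ and dividing by $1-\epsilon$ gives the robust pinball loss of Xi et al. We let $v$ range over
$$\mathcal V_y=\{v\in[-1,1]^K:v(y)=1\}\ \text{ under (G)},\qquad\mathcal V_y=\{e_y-(\epsilon'/K)\mathbf 1:\epsilon'\in[0,1]\}\ \text{ under (U)}.$$

**Proposition 4.1.** For every $t$, some $v^*\in\mathcal V_y$ has $(M_tv^*)_k=0$ for all $k\ne y$. Under (G), every $v\in\mathcal V_y$ has $(M_tv)_y\ge\gamma$, and $\|M_t^{-1}\|\le\sqrt K/\gamma$.

**Interpretation.** The proof is in Appendix B.2. By conditional independence,
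$$\mathbb E[g_t(\tau,v)\mid\mathcal F_{t-1}]=\sum_k\pi_t(k)\,(M_tv)_k\,\big(F^y_{t,k}(\tau)-(1-\alpha)\big).\tag{2}$$
At $v^*$ and the clean quantile, this vanishes for every prior. Since no candidate can erase class $y$, a wrong threshold always leaves a multiple of $\pi_t(y)$ in (2).

**The algorithm.** It takes two inputs.

- An *instrument* $Z_t$ is a probability vector in $\mathbb R^p$ computed from the clock and past observations. Examples are a forecast of $\tilde Y_t$ and the one-hot encoding of $\tilde Y_{t-1}$.
- A *feature map* is a fixed function $\psi:\mathcal X\to[0,1]^q$, such as the classifier's softmax output. The choice $\psi\equiv1$ is allowed.

For a window $I$ and a real sequence $f$, put
$$V_I=\mathrm{Id}+\sum_{i\in I}Z_iZ_i^\top,\qquad H_I[f]=V_I^{-1/2}\sum_{i\in I}Z_if_i.$$
Then $\|H_I[f]\|^2\le\sum_{i\in I}f_i^2$. Let $N_I(v)$ be the $p\times q$ matrix with columns $H_I[v(\tilde Y)\psi_j(X)]$, and let
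$$\beta=4+\sqrt{p\log(1+T)+2K+8\log(2qKT/\delta)}.$$
A threshold $\tau\in[0,1]$ is *accepted on $I$* for class $y$ if some $v\in\mathcal V_y$ satisfies
$$\|H_I[g(\tau,v)]\|\le\beta\qquad\text{and}\qquad s_2(N_I(v))\le\beta\sqrt q.\tag{3}$$

In round $t$, find the largest $n\in\{0,\dots,t-1\}$ such that some threshold is accepted on all the windows $\{t-m,\dots,t-1\}$, $1\le m\le n$. Set $\hat\tau_{t,y}$ to the supremum of these thresholds.

### 4.2 Convergence with an unknown noise matrix

Let $A_I$ be the $p\times K$ matrix with columns $H_I[\pi(k)]$. The Gram matrix of the priors, and the part of it explained by the instrument, are
$$G_I=\sum_{i\in I}\pi_i\pi_i^\top,\qquad\hat G_I=A_I^\top A_I.$$
For $G\succeq0$ and $0\le d\le K-2$, define
$$\rho_{y,d}(G)=\max\big\{|c_y|:\ c^\top(\mathrm{Id}+G)c\le1,\ \ \#\{k\ne y:c_k\ne0\}\le d+1\big\}.$$
Let $\Psi_t$ be the $K\times q$ matrix with rows $\mathbb E_{P_{t,k}}\psi(X)$, and write $\omega_d=s_{K-d}(\Psi_t)$. Thus $\omega_d>0$ means that $\Psi_t$ has rank at least $K-d$.

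**Theorem 4.2.** Under Assumptions 2.1 and 2.2(G), with probability at least $1-\delta$, the following hold for all rounds $t\le T$, all classes $y$ and all windows $I$ that are stable for round $t$.

(a) With no condition on the features,
$$\mathrm{Err}_{t,y}\le\frac{3\beta}{\gamma}\,\rho_{y,K-2}(\hat G_I).$$

(b) For every $d$ with $\omega_d>0$,
$$\mathrm{Err}_{t,y}\le\frac{2K\beta}{\gamma}\Big(1+\frac{2\sqrt q}{\omega_d}\Big)\rho_{y,d}(\hat G_I).$$

(c) Under label shift, $\mathrm{Cov}_{t,y}\ge1-\alpha$, whatever the priors and the instrument.

**Proof sketch.** The first test in (3) bounds the coefficient vector of (2) in the seminorm of $\hat G_I$. This gives (a). The second test shows that the contributions of the other classes nearly span only $d+1$ dimensions. They can then be replaced by the contributions of $d+1$ classes, which gives (b). Appendix B.3 has the details.

In (a), $\rho_{y,K-2}(G)^2=[(\mathrm{Id}+G)^{-1}]_{yy}$, so the frequency of $y$ must be distinguishable from all combinations of the other frequencies. At the other extreme, $\omega_0>0$ is the usual invertibility condition on a classifier's confusion matrix (Lipton et al., 2018). It then suffices that no single other class moves in proportion to $y$.

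The next result shows when the instrument captures all of the drift.

**Proposition 4.3.** Always $\hat G_I\preceq G_I$. Under label shift with $p=K$, let
$$E_I=\sum_{i\in I}\|Z_i-M^\top\pi_i\|^2,\qquad L=(1+E_I)\|M^{-1}\|^2.$$
Then $\hat G_I\succeq G_I-L\,\mathrm{Id}$, and $\rho_{y,d}(\hat G_I)\le\sqrt{1+L}\,\rho_{y,d}(G_I)$. The factor can be replaced by $\sqrt2$ if every principal submatrix of $G_I$ on $d+2$ classes including $y$ has smallest eigenvalue at least $2L$.

The proof is in Appendix B.4. Here $E_I$ is the error in forecasting the *noisy* labels, a task with full feedback. If the eigenvalues above grow linearly, then $E_I=o(|I|)$ already gives $\rho_{y,d}(\hat G_I)=O(|I|^{-1/2})$.

### 4.3 Optimality for every sequence of priors

**Theorem 4.4.** Fix $\gamma\in(0,1)$, a class $y$, an integer $0\le d\le K-2$, and any deterministic priors $\pi_1,\dots,\pi_n$ with Gram matrix $G$. There are a score, a feature map with $q=K$, a deterministic instrument with $p=K$, and two label-shift streams such that:

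1. Both streams satisfy Assumptions 2.1 and 2.2(G), with $\omega_d\ge1/(4\sqrt K)$ and $E_{\{1,\dots,n\}}\le1$.
2. The first stream has the given priors. The Gram matrix $G'$ of the second satisfies $\rho_{y,d}(G')\le\frac98\rho_{y,d}(G)$.
3. For every rule that computes a threshold from the first $n$ observations, on one of the streams and with probability at least $1/4$,
$$\mathrm{Err}_{n+1,y}\ge\frac{(1-\gamma)\min(\alpha,1-\alpha)}{112}\,\rho_{y,d}(G).$$

**Proof sketch.** Let $d+1$ classes share a feature law $Q$. Adding a little of $Q$ to class $y$ can be offset by changing how often those classes are mislabeled as $y$. The discrepancy that remains in round $i$ is proportional to $c^\top\pi_i$, for a vector $c$ of our choice. See Appendix B.5.

On every label-shift stream satisfying item 1, Theorem 4.2 and Proposition 4.3 bound the error by $C(K,\gamma)\,\beta\,\rho_{y,d}$ of that stream's Gram matrix. Hence $\rho_{y,d}$ is the optimal error, up to $\sqrt{\log T}$ and factors that do not depend on the priors.

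### 4.4 Convergence with an unknown noise rate

Uniform noise has a single unknown parameter, and any direction of drift reveals it.

**Theorem 4.5.** Under Assumptions 2.1 and 2.2(U), with probability at least $1-\delta$, for all $t,y$ and all windows $I$ that are stable for round $t$,
$$\mathrm{Err}_{t,y}\le\frac{3\beta\,(1+\sqrt q/\omega_0)}{(1-\epsilon_t)^2\,\bar\pi_I(y)\,\sqrt{s_2(\hat G_I)}}.$$
Here $\bar\pi_I$ is the average prior on $I$, and division by zero gives $+\infty$. Theorem 4.2(c) also holds.

From now on we take $\delta=1/T$.

**Corollary 4.6.** Consider label shift with uniform noise, $\omega_0>0$, $\pi_t(k)\ge\pi_{\min}>0$, and forecasts with $E_{\{1,\dots,T\}}=O(1)$. With probability at least $1-2/T$,
$$\mathrm{Err}_{t+1,y}=O\Big(\sqrt{\frac{\log T}{1+D_t}}\Big)\quad\text{for all }t<T\text{ and all }y.$$
If the drift accumulates steadily, meaning that $1+D_t\ge c\,(t/T)(1+D_T)$ for a constant $c>0$, then on the same event $\mathrm{EmErr}(T)=O\big(\sqrt{\log T/(1+D_T)}\big)$.

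Both proofs are in Appendix B.6. When $D_T=o(T)$, the last rate matches Proposition 3.1 up to $\sqrt{\log T}$. When $D_T\asymp T$, it is the known-noise rate of Xi et al. up to the same factor.

## 5 Examples

The following statements are proved in Appendix B.7.

**One change point suffices for any number of classes.**

**Corollary 5.1.** Consider label shift with (G) and $\omega_0>0$. Suppose that the prior changes from $\pi$ to $\pi'$, both positive, at an unknown time $\lfloor\theta T\rfloor$, where $\theta\in(0,1)$. Use the clock $Z_t=(1-t/T,\,t/T)$. If $\pi'(y)/\pi(y)\ne\pi'(k)/\pi(k)$ for all $k\ne y$, then $\mathrm{Err}_{T,y}=O(\sqrt{\log T/T})$ with probability at least $1-1/T$.

**Any stationary dependence suffices.** Let $Z_t$ be the one-hot encoding of the last $\lfloor\log_K\log T\rfloor$ noisy labels, padded with a fixed label before round 1.

**Corollary 5.2.** Consider label shift, with labels drawn in advance from a stationary ergodic process in which every class has positive probability. Then $\mathrm{EmErr}(T)=O_{\mathbb P}(\log T/\sqrt T)$ in each of the following cases.

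1. (U) holds, $\omega_0>0$, and the labels are not i.i.d.
2. (G) holds, and no nonzero $c\in\mathbb R^K$ satisfies $\mathbb E[c(Y_0)\mid Y_{-1},Y_{-2},\dots]=0$ almost surely.

By Proposition 3.1, the exception in case 1 is necessary. Case 2 puts no condition on the features. It covers irreducible Markov chains with an invertible transition matrix, and all non-i.i.d. binary processes.

**The features and the noise may drift as well.**

**Corollary 5.3.** Assume (G), and suppose that $\rho_{y,K-2}(\hat G_I)=O(|I|^{-1/2})$ uniformly over classes and windows. Let $B_T=\sum_{t<T}\Delta_{t,t+1}$, which the learner does not know. With probability at least $1-1/T$,
$$\frac1T\sum_t\max_y\mathrm{Err}_{t,y}=O\Big(\beta\big(T^{-1/2}+(B_T/T)^{1/3}\big)\Big).$$
The hypothesis holds for periodic priors that span $\mathbb R^K$, with the one-hot phase as instrument.

## 6 Conclusion

Predictable changes in class frequencies can replace knowledge of the label noise. Testing the corrected pinball gradients for predictability extracts this information, and the functional $\rho_{y,d}$ measures how much of it a stream contains.

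**Limitation.** The noise must be independent of the features given the clean label. The dependence on $K$, $\gamma$ and $\omega_d$ is polynomial, and we do not claim that it is optimal. With $\psi\equiv1$ the algorithm solves polynomially many convex least-squares problems, and under (U) the search over $v$ is one-dimensional. In general, however, the second test in (3) is non-convex. We report no experiments.

## A Related work

**Conformal prediction with noise or shift.** Einbinder et al. (2024) give conditions under which ignoring the noise is conservative. Sesia et al. (2023) correct for noise that is known, bounded, or estimated from clean data. Xi et al. (2025) use an unbiased loss in the style of Natarajan et al. (2013). They also test a rate estimated by the method of Li et al. (2021), without a guarantee. Wang et al. (2026) study corruption of the coverage indicator. With clean labels, Podkopaev and Ramdas (2021) treat label shift, and Liang et al. (2026) study per-round conditional coverage under drift.

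**Identification of latent classes.** Time, features and noisy labels act here as three views of the clean label. Identification from three views goes back to Kruskal (1977), Hui and Walter (1980) and Hu (2008). Related ideas appear in hidden Markov models (Gassiat et al., 2016), latent label shift (Roberts et al., 2022) and calibration with several annotators (Hanada and Futami, 2026).

Anandkumar et al. (2012) and Bhaskara et al. (2014) prove finite-sample recovery under conditioning assumptions on the whole model. Abraham et al. (2023) determine rates for two-state hidden Markov models near the i.i.d. boundary. Our bounds apply to arbitrary label sequences and concern one class at a time. They remain informative when the other classes cannot be recovered.

**Techniques.** Inverting a moment test follows Anderson and Rubin (1949) and Stock and Wright (2000). The second test in (3) is a sample version of the rank-one criterion of Jiang and Sidiropoulos (2004). The window selection follows Lepski (1990).

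## B Omitted proofs

### B.1 Proof for Proposition 3.1

**Step 1: the second stream.** Write $\bar\pi=\bar\pi_T$, $Q_t=\sum_k\pi_t(k)P_k$ and $\bar Q=\sum_k\bar\pi(k)P_k$. Set
$$h=\frac{\epsilon\,\pi_{\min}^{3/2}}{5\sqrt{1+D_T}},\qquad1-\epsilon'=\frac{1-\epsilon}{1-h}.$$
Then $\epsilon'>0$ and $\epsilon-\epsilon'\ge(1-\epsilon)h$. The second stream has noise rate $\epsilon'$, priors $\pi'_t=(1-h)\pi_t+(h/K)\mathbf 1$ with average $\bar\pi'$, and feature laws
$$P'_k=\frac{(1-h)\bar\pi(k)P_k+(h/K)\bar Q}{\bar\pi'(k)}.$$

**Step 2: the streams are close.** Let $J_t$ and $J'_t$ be the two laws of $(X_t,\tilde Y_t)$. They arise by applying uniform noise of rate $\epsilon'$ to the joint laws whose components at label $k$ are
$$\mu_k=(1-h)\pi_t(k)P_k+(h/K)Q_t\qquad\text{and}\qquad\mu'_k=\pi'_t(k)P'_k.$$
Put $r_k=\pi'_t(k)/\bar\pi'(k)$ and $\xi=\pi_t-\bar\pi$. The measures $\mu_k$ and $\mu'_k$ have equal mass, which gives
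$$\mu_k-\mu'_k=\frac hK\big[(r_k-1)(P_k-\bar Q)+Q_t-\bar Q\big].$$
Let $\|\nu\|_t^2=\int(d\nu/dQ_t)^2\,dQ_t$. We have $|r_k-1|\le|\xi_k|/\pi_{\min}$. The densities of $P_k$ and $\bar Q$ with respect to $Q_t$ are at most $1/\pi_{\min}$, so $\|P_k-\bar Q\|_t^2\le2/\pi_{\min}$. Cauchy–Schwarz gives $\|Q_t-\bar Q\|_t^2\le\|\xi\|^2/\pi_{\min}$. Since $K\le1/\pi_{\min}$,
$$\sum_k\|\mu_k-\mu'_k\|_t^2\le\frac{6h^2\|\xi\|^2}{K^2\pi_{\min}^3}.$$
A uniform noise matrix has operator norm 1, and $J_t(\cdot,k)\ge(\epsilon/K)Q_t$. Therefore
$$\sum_t\chi^2(J'_t\,\|\,J_t)\le\frac{6h^2D_T}{\epsilon K\pi_{\min}^3}\le\frac18.$$
The rounds are independent and $\mathrm{KL}\le\chi^2$. By Pinsker's inequality, the observed streams are within $1/4$ in total variation.

**Step 3: they require different sets.** Let $\tilde c$ and $\hat c$ be the empirical coverage of the noisy and clean labels, and let $z=\sum_t|\mathcal C_t|/(KT)$. Under noise rate $e$, Azuma–Hoeffding gives $|\tilde c-(1-e)\hat c-ez|\le2/\sqrt T$ with probability at least $0.99$.

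Put $b=(1-\epsilon)(1-\alpha)h/4$. Call a run successful if $z\le(1-\alpha)/2$ and $\mathrm{EmErr}(T)<b-2/\sqrt T$. Outside an event of probability $0.01$, success implies the observable event
$$O_e=\big\{z\le(1-\alpha)/2,\ \ |\tilde c-(1-e)(1-\alpha)-ez|<b\big\}.$$
The events $O_\epsilon$ and $O_{\epsilon'}$ are disjoint, because $(\epsilon-\epsilon')(1-\alpha-z)\ge2b$ on either of them. Their probabilities under the respective streams thus sum to at most $5/4$. On one stream, success has probability at most $5/8+0.01<2/3$. ∎

### B.2 Proof for Proposition 4.1

Under (U), take $\epsilon'=\epsilon_t$. Under (G), suppose that $v\neq0$ and $|v(k)|=\|v\|_\infty$. Then
$$\operatorname{sign}(v(k))\,(M_tv)_k\ge(2M_t(k,k)-1)\|v\|_\infty\ge\gamma\|v\|_\infty.$$
This proves $(M_tv)_y\ge\gamma$ on $\mathcal V_y$, as well as invertibility and the norm bound. For $v=M_t^{-1}e_y$, it shows that the entry of largest modulus is $v(y)$ and that this entry is positive. Take $v^*=v/v(y)$. ∎

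### B.3 Proof for Theorem 4.2

We work on the event of Lemma C.1. Fix $t$, $y$ and a stable window $I$. Given $(\tau,v)$, write
$$A=A_I,\qquad b=M_tv,\qquad x_k=F^y_{t,k}(\tau)-(1-\alpha),\qquad W=A\operatorname{diag}(b).$$
All entries of $b$ and $x$ lie in $[-1,1]$. By conditional independence, the lemma gives
$$\|H_I[g(\tau,v)]-Wx\|\le\beta,\qquad\|N_I(v)-W\Psi_t\|\le\beta\sqrt q.\tag{4}$$

**The clean quantile is accepted.** Choose $\tau^*\in[0,1]$ with $F^y_{t,y}(\tau^*)=1-\alpha$, and take $v=v^*$. Only column $y$ of $W$ can be nonzero, so $Wx=0$ and $W\Psi_t$ has rank at most one. By (4) and Weyl's inequality, $\tau^*$ is accepted on every stable window.

Shortening a stable window keeps it stable. Hence the length chosen by the algorithm is at least $|I|$, and $\hat\tau_{t,y}$ is a supremum of thresholds accepted on $I$. Under label shift the chosen length is $t-1$, so $\hat\tau_{t,y}\ge\tau^*$. This proves (c).

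By continuity of $F^y_{t,y}$, it remains to bound $|x_y|$ for a pair $(\tau,v)$ satisfying (3). For such a pair, (4) gives
$$\|Wx\|\le2\beta,\qquad s_2(W\Psi_t)\le2\beta\sqrt q.\tag{5}$$

**Part (a).** Put $c_k=b_kx_k$. Then $\|Ac\|\le2\beta$ and $\|c\|\le\sqrt K\le\beta$, so $c^\top(\mathrm{Id}+\hat G_I)c\le9\beta^2$. By Proposition 4.1,
$$\gamma|x_y|\le|c_y|\le3\beta\,\rho_{y,K-2}(\hat G_I).$$

**Part (b).** Lemma C.2(i) and (5) give $s_{d+2}(W)\le\zeta:=2\beta\sqrt q/\omega_d$. Let $W_-$ and $x_-$ denote $W$ and $x$ with the index $y$ removed. Deleting a column does not increase singular values. Hence $W_-=W_0+W_1$, where $W_0$ has rank at most $d+1$ and $\|W_1\|\le\zeta$.

By Lemma C.2(ii), some $x'$ with at most $d+1$ nonzero entries satisfies $W_0x'=W_0x_-$ and $\|x'\|_1\le K-1$. It follows that $\|W_-(x'-x_-)\|\le2K\zeta$. Put $c_y=b_yx_y$ and $c_k=b_kx'_k$ for $k\ne y$. Then $\|Ac\|\le2\beta+2K\zeta$ and $\|c\|\le K$. Therefore
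$$\gamma|x_y|\le|c_y|\le(2\beta+2K\zeta+K)\,\rho_{y,d}(\hat G_I).$$
Since $2\beta+K\le2K\beta$, this proves (b). ∎

### B.4 Proof for Proposition 4.3

Maximizing a quadratic in $u$ shows that
$$c^\top\hat G_Ic=\max_u\Big\{\sum_{i\in I}\big[2(Z_i^\top u)(\pi_i^\top c)-(Z_i^\top u)^2\big]-\|u\|^2\Big\}.\tag{6}$$
Equivalently,
$$c^\top(G_I-\hat G_I)c=\min_u\Big\{\sum_{i\in I}(\pi_i^\top c-Z_i^\top u)^2+\|u\|^2\Big\}.$$
This is nonnegative, and the choice $u=M^{-1}c$ bounds it by $L\|c\|^2$. Hence $\mathrm{Id}+G_I\preceq(1+L)(\mathrm{Id}+\hat G_I)$, which gives the factor $\sqrt{1+L}$. Under the eigenvalue condition, $c^\top\hat G_Ic\ge\frac12c^\top G_Ic$ for every $c$ with the sparsity required in $\rho_{y,d}$. This gives the factor $\sqrt2$. ∎

### B.5 Proof for Theorem 4.4

Let $\kappa=(1-\gamma)/4$. Rescaling a maximizer in the definition of $\rho_{y,d}(G)$ gives a set $\Lambda\not\ni y$ of $d+1$ classes and a vector $u$ supported on $\Lambda\cup\{y\}$ such that, with $\eta_i=u^\top\pi_i$,
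$$h:=u_y=\frac\kappa2\rho_{y,d}(G),\qquad\|u\|^2+\sum_i\eta_i^2\le\frac{\kappa^2}4.$$
In particular, $|u_k|,|\eta_i|\le\kappa/2\le1/8$.

**The streams.** Features are pairs $x=(x_1,x_2)\in[0,1]\times\{1,\dots,K\}$, with $\mathcal S(x,\cdot)=x_1$ and $\psi(x)=e_{x_2}$. Fix $k_0\in\Lambda$ and let $Q=\mathrm{Unif}[0,1]\otimes\delta_{k_0}$. The first stream has $M(k,\cdot)=(1-\kappa)e_k+\kappa e_y$ and
$$P_k=Q\ \ (k\in\Lambda),\qquad P_k=\tfrac12Q+\tfrac12\,\mathrm{Unif}[0,\tfrac12]\otimes\delta_k\ \ (k\notin\Lambda).$$
The second has $P'_k=P_k$ for $k\ne y$, and
$$P'_y=\frac{P_y+hQ}{1+h},\qquad M'(k,\cdot)=\frac{M(k,\cdot)+u_ke_y}{1+u_k},\qquad\pi'_i(k)=\frac{(1+u_k)\pi_i(k)}{1+\eta_i}.$$
Let $R=Q\otimes\delta_y$. For every $k$,
$$(1+u_k)\,P'_k\otimes M'(k,\cdot)=P_k\otimes M(k,\cdot)+u_kR.$$
The two laws of $(X_i,\tilde Y_i)$ therefore satisfy
$$J'_i=\frac{J_i+\eta_iR}{1+\eta_i}.\tag{7}$$

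**Item 1.** The entries of $M'$ are nonnegative, and $M'(k,k)\ge(1-\kappa)/(1+\kappa/2)\ge1-2\kappa=(1+\gamma)/2$. The same bound holds for $M$.

In both streams, row $k_0$ of $\Psi$ is $e_{k_0}$, and row $k\notin\Lambda$ is $(1-w_k)e_{k_0}+w_ke_k$ with $w_k\ge4/9$. Consider the square submatrix on these $K-d$ indices. Each row of its inverse has $\ell_1$ norm at most 4, so $\omega_d\ge1/(4\sqrt K)$.

Take $Z_i=M^\top\pi_i$. Its forecast error is zero on the first stream. By (7), it is at most $4\sum_i\eta_i^2\le1$ on the second.

**Item 2.** Given $c$, put $\bar c_k=(1+u_k)c_k$. Then $\pi_i^\top\bar c=(1+\eta_i)\,\pi_i'^\top c$, so
$$\bar c^\top(\mathrm{Id}+G)\bar c\le(9/8)^2\,c^\top(\mathrm{Id}+G')c.$$
The two vectors have the same support and $|c_y|\le|\bar c_y|$, which proves the claim.

**Item 3.** Since $J_i\ge(\kappa/2)R$, equation (7) gives
$$\sum_i\chi^2(J'_i\,\|\,J_i)=\sum_i\frac{\eta_i^2}{(1+\eta_i)^2}\,\chi^2(R\,\|\,J_i)\le\frac4\kappa\sum_i\eta_i^2\le\frac14.$$
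By Pinsker's inequality, the observed streams are within $1/2$ in total variation.

Let $F$ and $F'$ be the score distribution functions of class $y$. On $[0,1]$,
$$F(\tau)=\tau+\tfrac12\min(\tau,1-\tau),\qquad F(\tau)-F'(\tau)=\frac{h\min(\tau,1-\tau)}{2(1+h)}.$$
Put $a=\min(\alpha,1-\alpha)$. If $|F(\tau)-(1-\alpha)|<ha/14$, then $F(\tau)\in[a/2,1-a/2]$. This forces $\min(\tau,1-\tau)\ge a/3$, and hence $F(\tau)-F'(\tau)\ge4ha/27>ha/7$. Thus no threshold has error below $ha/14$ on both streams. The probabilities of an error below $ha/14$ on the two streams sum to at most $3/2$, so one of them is at most $3/4$. Finally, $ha/14=(1-\gamma)a\,\rho_{y,d}(G)/112$. ∎

### B.6 Proofs for Theorem 4.5 and Corollary 4.6

**Theorem 4.5.** The argument of Appendix B.3 up to (5) is unchanged. Write $n=|I|$, $\epsilon=\epsilon_t$ and $s=s_2(A)=\sqrt{s_2(\hat G_I)}$. Then $s\le\sqrt n$. If $n<p$, then $s<\beta$ and the claimed bound exceeds 1, so assume $n\ge p$.

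For $v=e_y-(\epsilon'/K)\mathbf 1$, we have $b=(1-\epsilon)e_y+\theta\mathbf 1$ with $\theta=(\epsilon-\epsilon')/K$. Since $b_y\ge(1-\epsilon)/2$ and $|\theta|\le1/2$, every $|b_k|$ is at least $(1-\epsilon)|\theta|$. Lemma C.2(i) with $d=0$ gives
$$(1-\epsilon)|\theta|\,s\le s_2(W)\le2\beta\sqrt q/\omega_0.$$
Next, $Wx=(1-\epsilon)x_yAe_y+\theta Ax$ and $\|Ax\|\le\sqrt n$. Because $\mathbf 1^\top Z_i=1$, Cauchy–Schwarz gives
$$\|Ae_y\|\ge\frac{n\,\bar\pi_I(y)}{\sqrt{\mathbf 1^\top V_I\mathbf 1}}=\frac{n\,\bar\pi_I(y)}{\sqrt{n+p}}\ge\bar\pi_I(y)\sqrt{n/2}.$$
Together with $\|Wx\|\le2\beta$, this yields
$$|x_y|\le\frac{\sqrt2\,(2\beta/\sqrt n+|\theta|)}{(1-\epsilon)\bar\pi_I(y)}.$$
Substituting the bound on $|\theta|$ and using $s\le\sqrt n$ completes the proof. ∎

**Corollary 4.6.** For $I=\{1,\dots,t\}$, Proposition 4.3 and Lemma C.3 give $s_2(\hat G_I)\ge D_t/(3K^2)-L$, where $L=O(1)$. Apply Theorem 4.5 if $D_t\ge6K^2L$, and use $\mathrm{Err}_{t+1,y}\le1$ otherwise. For the second claim, use (1), $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $D_T\le T$. ∎

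### B.7 Proofs for Section 5

**Corollary 5.1.** Take $I=\{1,\dots,T-1\}$. Then $\sum_{i\in I}Z_i\pi_i(k)=B\,(\pi(k),\pi'(k))^\top$, where the columns of $B$ are the sums of $Z_i$ before and after the change. The matrix $B/T$ converges to a matrix with determinant $\theta(1-\theta)/2$, and $V_I\preceq T\,\mathrm{Id}$. By the condition on the ratios, columns $y$ and $k$ of $A_I$ form a matrix with smallest singular value $\Omega(\sqrt T)$. Hence $\rho_{y,0}(\hat G_I)=O(T^{-1/2})$, and Theorem 4.2(b) applies. ∎

**Corollary 5.2.** Let $\mathcal N_m=\{c:\mathbb E[c(Y_0)\mid Y_{-1},\dots,Y_{-m}]=0\}$. These subspaces decrease. By martingale convergence, $\mathcal N_m=\mathcal N_\infty$ for some finite $m$, which we fix. Define
$$u_c=\mathbb E[c(Y_0)\mid\tilde Y_{-1},\dots,\tilde Y_{-m}],\qquad c^\top\Gamma c=\mathbb E\,u_c^2.$$
Since $M^{\otimes m}$ is invertible, $u_c=0$ exactly when $c\in\mathcal N_m$. Thus $\ker\Gamma=\mathcal N_\infty$. In case 2, $\Gamma$ is positive definite. In case 1, the conditional law of $Y_0$ given the past is not constant, so $\Gamma$ has rank at least two.

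Include the whole label sequence in $\mathcal F_0$, so that $\pi_i=e_{Y_i}$. For large $T$, the function $u_c$ corresponds to a vector $u\in\mathbb R^p$ with $\|u\|^2\le p\|c\|^2$. Insert it into (6). The process $(Y_t,\tilde Y_t)$ is ergodic because the noise is memoryless. The ergodic theorem therefore gives, almost surely,
$$\hat G_{\{1,\dots,n\}}\succeq n\Gamma-(o(n)+p)\,\mathrm{Id},$$
where the $o(n)$ term does not depend on $T$. The class frequencies also converge to positive limits.

Theorem 4.5 in case 1, or Theorem 4.2(a) in case 2, now gives $\mathrm{Err}_{n+1,y}=O(\beta/\sqrt n)$ for all $n\ge n_0+O(p)$, with $n_0$ almost surely finite. Since $p\le\log T$ and $\beta=O(\log T)$, the claim follows from (1). ∎

**Corollary 5.3.** For $t\ge2$, let $n_t\ge1$ be the length of the longest stable window. Theorem 4.2(a) gives $\mathrm{Err}_{t,y}=O(\beta/\sqrt{n_t})$.

If $t>n$ and $n_t<n$, then $\sum_{i=t-n}^{t-1}\Delta_{i,i+1}>n^{-1/2}$. Each term belongs to at most $n$ such sums, so at most $n+n^{3/2}B_T$ rounds have $n_t<n$. Summing over powers of two up to $N$ gives
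$$\sum_{t\ge2}n_t^{-1/2}=O\big(T/\sqrt N+\sqrt N+NB_T\big).$$
Choose $N$ within a factor of two of $\min\{T,(T/B_T)^{2/3}\}$.

Finally, for priors $\pi^{1},\dots,\pi^{p}$ repeated periodically, the phase instrument gives $\hat G_I\succeq\frac12\lfloor|I|/p\rfloor\sum_j\pi^j(\pi^j)^\top$. This verifies the hypothesis when the priors span $\mathbb R^K$. ∎

## C Helpful lemmas

For a function $f(x,\tilde y)$, write $f_i=f(X_i,\tilde Y_i)$. Let $m_t(f)\in\mathbb R^K$ collect its means under the laws $P_{t,k}\otimes M_t(k,\cdot)$.

**Lemma C.1.** With probability at least $1-\delta$,
$$\|H_I[f]-A_Im_t(f)\|\le\beta$$
for all $t\le T$, all windows $I$ that are stable for round $t$, and all functions
$$f=v(\tilde y)\big(\mathbb 1\{\mathcal S(x,y)\le\tau\}-(1-\alpha)\big)\qquad\text{or}\qquad f=v(\tilde y)\psi_j(x),$$
where $v\in[-1,1]^K$, $\tau\in[0,1]$, $y\le K$ and $j\le q$.

*Proof.* We use Theorem 1 of Abbasi-Yadkori et al. (2011) in the following form. Suppose that the $Z_i$ are predictable and the $\xi_i$ are adapted and conditionally 1-sub-Gaussian. Then, with probability at least $1-\delta'$, every window with a given left endpoint satisfies
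$$\|H_I[\xi]\|^2\le\log\det V_I+2\log(1/\delta').$$
It applies to $\xi_i=f_i-\bar f_i$, where $\bar f_i=\pi_i^\top m_i(f)$, because $|f|\le1$. Also, $\log\det V_I\le p\log(1+T)$.

Put $\eta=\delta/(KT^2)$. For each $y$, divide $[0,1]$ into $\lceil KT/\eta\rceil$ cells of equal mass under the average of the $KT$ continuous laws $F^y_{t,k}$. Each cell has mass at most $\eta$ under each of these laws. With probability at least $1-\delta/2$, for every $y$, no cell contains two of $S_{1,y},\dots,S_{T,y}$.

Take a union bound over left endpoints, vectors $v\in\{\pm1\}^K$, classes, cell endpoints $\tau$ and indices $j$. There are at most $2^K\cdot3qK^3T^4/\delta$ cases. With probability at least $1-\delta/2$, all of them satisfy $\|H_I[f-\bar f]\|\le\beta-4$. Convexity extends this to all $v\in[-1,1]^K$.

Rounding $\tau$ down to a cell endpoint changes at most one $f_i$, by at most 1, and changes each $\bar f_i$ by at most $\eta$. This adds at most $1+\eta\sqrt T\le2$ to the bound. Finally, $|\bar f_i-\pi_i^\top m_t(f)|\le2\Delta_{i,t}$, so stability gives $\|H_I[\bar f]-A_Im_t(f)\|\le2$. ∎

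**Lemma C.2.**

(i) For $W\in\mathbb R^{p\times K}$ and $\Psi\in\mathbb R^{K\times q}$, we have $s_{d+2}(W)\,s_{K-d}(\Psi)\le s_2(W\Psi)$.

(ii) If $W_0$ has rank at most $r$, then for every $x$ there is an $x'$ with at most $r$ nonzero entries such that $W_0x'=W_0x$ and $\|x'\|_1\le\|x\|_1$.

*Proof.* (i) We may assume that both factors are positive. On some subspace $\mathcal U$ of dimension $d+2$, we have $\|W^\top u\|\ge s_{d+2}(W)\|u\|$. On some subspace $\mathcal U'\subseteq\mathbb R^K$ of dimension $K-d$, we have $\|\Psi^\top z\|\ge s_{K-d}(\Psi)\|z\|$. The intersection $W^\top\mathcal U\cap\mathcal U'$ has dimension at least two. The claim follows from the Courant–Fischer formula.

(ii) If $x$ has more than $r$ nonzero entries, some nonzero $z\in\ker W_0$ is supported within the support of $x$. Choose its sign so that $\sum_k\operatorname{sign}(x_k)z_k\le0$. Move along $z$ until a coordinate first vanishes. This does not increase the $\ell_1$ norm, and repeating the step proves the claim. ∎

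**Lemma C.3.** For $I=\{1,\dots,t\}$, we have $s_2(G_I)\ge D_t/(3K^2)$.

*Proof.* Assume $D_t>0$. Write $G_I=t\bar\pi_t\bar\pi_t^\top+\Sigma$, where $\Sigma\succeq0$, $\Sigma\mathbf 1=0$ and $\operatorname{tr}\Sigma=D_t\le t$. Let $u\perp\mathbf 1$ be a unit top eigenvector of $\Sigma$, and put $w=u-(\bar\pi_t^\top u)\mathbf 1$. Then $\bar\pi_t^\top w=0$ and $\|w\|^2\le1+K$. For $c=a\mathbf 1+bw$,
$$c^\top G_Ic=ta^2+b^2s_1(\Sigma)\ge(a^2+b^2)D_t/K,\qquad\|c\|^2\le3K(a^2+b^2).$$
These vectors form a two-dimensional subspace, so the Courant–Fischer formula gives the result. ∎
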